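# One Flipped Label: The Limits of Dropout's Preference for a Single Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Helmbold and Long showed that, in logistic regression, dropout charges a bounded penalty for an arbitrarily large weight on one feature, and they used this preference to separate dropout from $L_2$ regularization. We determine what the preference is worth when the good feature must be found among $n$ irrelevant ones from $m$ examples, with $\ln n\ll m\ll n$. For the exact dropout criterion with a fixed dropout probability $q$, we show:

- that dropout learns the good feature perfectly if it agrees with every training label,
- that after $1\le k\le m/2$ labels are flipped, its error is $\Phi\big(-q\ln(m/k)\sqrt{m/n}\big)+o(1)$, where $\Phi$ is the standard normal distribution function,
- that one flipped label therefore raises its sample complexity from about $\ln n$ to order $n/\ln^2 n$, and
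- that for every fixed finite source without a perfect feature, irrelevant features make dropout fit each relevant weight in isolation and drive its error to $1/2$.

## 1 Introduction

A main theme of Helmbold and Long (2015) is that dropout favors classifiers that rely on one feature. They prove that the dropout penalty stays below $\ln 2$ along every coordinate axis (their Theorem 8), so in this respect its preference is stronger than that of $L_1$. They then give a high-dimensional source on which dropout follows one accurate feature and $L_2$ does not (Theorems 23 and 24).

That example concerns the population criterion and one value of the $L_2$ parameter. The accurate feature is scaled down, and its error rate is at most $e^{-54\sqrt n}$. How far can the example be strengthened? The usual benefit of a preference for few features is that irrelevant ones cost only $O(\log n)$ examples. Does dropout have this benefit?

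It does when one feature is perfect on the sample. We show that a single exception removes almost all of it. The table gives the order of the sample size needed to learn one $\pm1$ feature hidden among $n$ fair coins. Entries $\ln n$ mean that any $m\gg\ln n$ suffices.

| flipped labels | $L_1$ | dropout | $L_2$, best $\lambda$ |
|---|---|---|---|
| none | $\ln n$ | $\ln n$ | $\Omega(n)$ |
| one | $\ln n$ | $n/(q\ln n)^2$ | $\Omega(n)$ |
| a fraction $\eta\to0$, at least one | $\ln n$ | $n/(q\ln(1/\eta))^2$ | $\Omega(n)$ |
| a fixed fraction, at most $1/3$ | $\ln n$ | $\Omega(n)$ | $\Omega(n)$ |

So the separation from $L_2$ extends to finite samples, equally scaled features, all $\lambda$, and any vanishing noise rate. But once the sample contains an error, the separation begins only at $m\approx n/\ln^2(1/\eta)$. We find the entire transition, including its constant.

**Related previous work.** Wager et al. (2013) interpreted dropout as a regularizer and studied a quadratic approximation to it. In our setting the variance of the dropout noise diverges, so we work with the exact criterion. Wager et al. (2014) proved generalization bounds for topic models with well-balanced weights. They remarked that dropout should not be expected to do well when the signal lies in a few features, and they related the limit $q\to1$ to naive Bayes. Our results quantify the first remark and show that a naive Bayes effect occurs at every fixed $q$.

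The closest analysis of sparse targets that we know is by Lin et al. (2022), who treat random masking with the squared loss. For $\pm1$ features and a common masking rate, that criterion is ridge regression, which has no jump between zero errors and one. Mallory et al. (2025) analyze logistic regression with a fixed number of augmented copies when the dimension is proportional to the sample size. Lower bounds for sparse targets are known for rotation-invariant algorithms (Ng, 2004; Warmuth and Vishwanathan, 2005; Ghosh et al., 2026). Dropout is not rotation invariant, and Proposition 2 shows that it can escape such bounds.

Our proofs use Cramér's exponential tilting, and leave-one-out arguments in the style of El Karoui et al. (2013) and Sur and Candès (2019). The idea that all examples contribute comparably to the gradient in high dimensions appears in Chatterji and Long (2021).

Section 2 sets up the problem. Sections 3 and 4 treat one relevant feature, and Section 5 compares dropout with $L_1$ and $L_2$. Section 6 treats general sources. The longer proofs are in the appendices.

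## 2 Preliminaries

Example $j\in\{1,\dots,m\}$ has relevant features $\xi_j\in\mathbf R^d$, irrelevant features $x_j\in\{\pm1\}^n$, and a label $y_j\in\{\pm1\}$. The $x_j$ are uniform, and independent of each other and of all the relevant features and labels. Put $\zeta_j=y_j\xi_j$ and $z_j=y_jx_j$. The $m\times n$ matrix $Z$ with rows $z_j$ is then a uniform sign matrix, independent of the $\zeta_j$.

Let $\ell(t)=\ln(1+e^{-t})$ and $p=1-q$. The masks $r'\in\{0,1\}^d$ and $r\in\{0,1\}^n$ have independent components, each equal to $1$ with probability $p$. The dropout criterion is
$$
J(u,w)=\sum_{j=1}^m f_j(u,w),\qquad f_j=\mathbf E_{r',r}\,\ell(S_j),\qquad S_j=u\cdot(r'\odot\zeta_j)+w\cdot(r\odot z_j).
$$
We write $(u^*,w^*)$ for its minimizer. The convention that divides kept features by $p$ gives the minimizer $p(u^*,w^*)$, which is the same classifier.

A feature is *perfect modulo ties* if its product with the label does not take both signs. The minimizer exists when the sample has no such feature (Helmbold and Long, 2015, Proposition 3). In the samples we consider, every feature is nonzero on at least two examples. The masks that keep exactly one feature then make $J$, and each $J-f_j$, strictly convex.

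Throughout, $d$ is fixed and
$$
n\to\infty,\qquad m/\ln n\to\infty,\qquad D:=\sqrt{n/m}\to\infty .
$$
"With high probability" (w.h.p.) means with probability tending to one. Unmarked norms are Euclidean, and $c$ denotes positive constants that may change from line to line. For a uniform sign vector $z$, the Berry–Esseen theorem gives
$$
\sup_t\big|\Pr(w\cdot z\le t\|w\|)-\Phi(t)\big|\le \|w\|_\infty/\|w\|. \tag{1}
$$

**Lemma 1.** *Let $M=\min(m,n/m)^{1/4}$. There is a sequence $\varepsilon_n\to0$ such that, w.h.p., for all $a\in\mathbf R^m$,*

- (R1) $\|Z^\top a\|^2\le(1+\varepsilon_n)\,n\|a\|^2$,
- (R2) $\sum_i\min\{(Z^\top a)_i^2,\ M^2\|a\|^2\}\ge(1-\varepsilon_n)\,n\|a\|^2$,
- (R3) $\|Z^\top\mathbf 1\|_\infty\le\varepsilon_n m$,

*and the same holds after deleting any one row. We call such a $Z$ regular.*

**Proof:** The operator norm of $Z$ is w.h.p. at most $\sqrt n+O(\sqrt m)$ (Vershynin, 2012, Theorem 5.39), which gives (R1). Hoeffding's inequality and a union bound give (R3).

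For (R2), take $\|a\|=1$. The $n$ summands are i.i.d., with mean at least $1-3/M^2$ because $\min(t^2,M^2)\ge t^2-t^4/M^2$. The function $\min(t^2,M^2)$ is $2M$-Lipschitz and vanishes at $0$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the expected supremum over $a$ of the deviation of their average from its mean is at most $8M\sqrt{m/n}\to0$.

Deleting a row preserves (R1) and (R2), and changes the left side of (R3) by at most one. ∎

## 3 A source preferred by dropout

In Sections 3–5 there is one relevant feature $\xi\in\{\pm1\}$, and the correct label is $\xi$. The labels in a set $F$ of $k$ training examples, chosen independently of the $x_j$, are flipped. Thus $\zeta_j=-1$ for $j\in F$, and $\zeta_j=1$ otherwise. We measure error against the correct label:
$$
\mathrm{er}(u,w)=\Pr\big(\mathrm{sign}(u\xi+w\cdot x)\ne\xi\big).
$$
With random flips, this is the source of Section 9 of Helmbold and Long with its weak features made unbiased. Rescaling $\xi$, as they do, has no effect on dropout's predictions.

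**Proposition 2.** *Fix $q\in(0,1)$ and let $k=0$. W.h.p., every sequence of weights along which $J$ tends to its infimum eventually has error $0$.*

**Proof:** We have $J(u,w)=qJ(0,w)+p\sum_j\mathbf E\,\ell(u+w\cdot(r\odot z_j))$. By (R3), each column of $Z$ has both signs, so $J(0,w)\ge pq^{n-1}\|w\|_\infty$. The infimum of $J$ is $q\min_wJ(0,w)$. Along a minimizing sequence, $w$ is therefore bounded and the second term tends to $0$. This forces $u\to\infty$, so eventually $u>\|w\|_1$. ∎

## 4 The same source with flipped labels

Our main result is the learning curve for $k\ge1$.

**Theorem 3.** *Fix $q\in(0,1)$, and let $k=k(n)$ satisfy $1\le k\le m/2$. Then*
$$
\mathrm{er}(u^*,w^*)-\Phi\Big(-q\,\ln\frac mk\,\sqrt{\frac mn}\Big)\longrightarrow0\quad\text{in probability.}
$$

**Corollary 4.** *If one label is flipped and $m\ln^2n/n\to\gamma\in[0,\infty]$, then the error of dropout tends to $\Phi(-q\sqrt\gamma)$ in probability.*

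Theorem 3 is proved in Appendix C. Informally, irrelevant weights of norm $\rho$ can memorize the sample with mean margin $p\rho D$, while dropout adds noise of variance $pq\rho^2$. The logistic loss is smallest when the margin is half of the variance, which gives $\rho\approx2D/q$.

At that point all examples matter about equally. When the relevant feature is kept, it reduces the gradient of a correctly labeled example by a factor of about $e^{-u/2}$. Its weight stops growing when $me^{-u/2}\approx k$. The resulting $u\approx2\ln(m/k)$ must then compete, on a new example, with noise of size $\rho$.

## 5 $L_1$ and $L_2$ regularization

Here we add $\frac\lambda2\|(u,w)\|^2$ or $\lambda\|(u,w)\|_1$ to the average logistic loss without dropout. The following facts are standard in spirit (Ng, 2004).

**Proposition 5.** *Let $0\le k\le m/3$. W.h.p., the $L_2$ minimizer has error $1/2+O(1/D)$ for all $\lambda>0$ simultaneously, and the $L_1$ minimizer with $\lambda=1/100$ has error $0$.*

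**Proof:** The $L_2$ minimizer is $\sum_ja_j(\zeta_j,z_j)$ with all $a_j>0$. Both $|u|$ and $\|w\|_\infty$ are at most $\sqrt m\|a\|$, while $\|w\|^2\ge(1-\varepsilon_n)n\|a\|^2$ by (R2). Now apply (1).

For $L_1$, the best weight when $w=0$ is the $u>0$ with $1/(1+e^u)=k/m+\lambda$. At $(u,0)$, Hoeffding's inequality shows that all derivatives of the average loss in the $w_i$ are smaller than $\lambda$ in absolute value, except with probability $2ne^{-\lambda^2m/2}$. In that case $(u,0)$ is the unique minimizer. ∎

### Discussion

Suppose labels are flipped independently with probability $\eta\to0$. Conditioning on $F$ shows that, for $n/\ln^2(1/\eta)\ll m\ll n$, dropout has error $o(1)$ while optimally tuned $L_2$ has error $1/2-o(1)$.

More data can also hurt. For $\eta=n^{-1/2}$, dropout's error tends to $0$ when $\ln n\ll m\ll\sqrt n$, to $1/2$ when $\sqrt n\ll m\ll n/\ln^2n$, and to $0$ again when $n/\ln^2n\ll m\ll n$.

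## 6 Sources without a perfect feature

Now let the $(\xi_j,y_j)$ be drawn independently from a fixed, finitely supported source $P$ on $\mathbf R^d\times\{\pm1\}$ in which no feature is perfect modulo ties. Error is measured on a fresh example. The irrelevant features receive weight zero in the population, but on a sample they change how the relevant weights are chosen.

**Theorem 6.** *Fix $q\in(0,1)$. In probability, $\|w^*\|/D\to2/q$, the error of dropout tends to $1/2$, and for each $i\le d$,*
$$
u_i^*\longrightarrow\operatorname*{argmin}_{v\in\mathbf R}\ \mathbf E_P\ln\big(q+p\,e^{-v\,y\xi_i/2}\big).
$$

The limit depends only on the joint distribution of feature $i$ and the label, so no co-adaptation remains. When $q=1/2$, the function being minimized is $\mathbf E_P\,\ell(vy\xi_i/2)-\ln2$. The conventional dropout weight $pu_i^*$ then converges to the weight of logistic regression run on feature $i$ alone. For a $\pm1$ feature with error rate $\eta_i$, this is the naive Bayes weight $\ln\frac{1-\eta_i}{\eta_i}$.

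One might try to prevent memorization by sending $q$ to $1$. This does not rescue dropout, even if $q$ is chosen after seeing the data.

**Theorem 7.** *Fix $q_0\in(0,1)$. W.h.p., the error of dropout is at least $1/4$ for all $q\in[q_0,1)$ simultaneously.*

These theorems are proved in Appendices D and E. They need no label noise. They apply to the majority of three uniform bits, and to the separable source in Section 6 of Helmbold and Long, on which the population minimizer is perfect for all $q\le1/2$.

## 7 Conclusions

The boundedness of the dropout penalty along the axes yields logarithmic sample complexity when one feature is perfect on the sample. After one error, it saves only a squared logarithm relative to the linear sample size that $L_2$ needs.

Our results are asymptotic and concern exact minimizers. We have not treated dropout probabilities that tend to $0$ with $n$, or the regime in which $m$ is proportional to $n$.

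## References

- N. Chatterji and P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR*, 22, 2021.
- N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 110, 2013.
- A. Ghosh, B. Yu, M. Warmuth, and P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967, 2026.
- D. Helmbold and P. Long. On the inductive bias of dropout. *JMLR*, 16, 2015. Numbering follows arXiv:1412.4736.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C.-H. Lin, C. Kaushik, E. Dyer, and V. Muthukumar. The good, the bad and the ugly sides of data augmentation. arXiv:2210.05021, 2022.
- M. Mallory, K. Huang, and M. Austern. Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752, 2025.
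- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS*, 116, 2019.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.
- S. Wager, S. Wang, and P. Liang. Dropout training as adaptive regularization. *NIPS*, 2013.
- S. Wager, W. Fithian, S. Wang, and P. Liang. Altitude training: Strong bounds for single-layer dropout. *NIPS*, 2014.
- M. Warmuth and S. Vishwanathan. Leaving the span. *COLT*, 2005.

## Appendix A. Properties of the minimizer

Write $\varphi(t)=-\ell'(t)=1/(1+e^t)$ and $\chi=\ell''$. We use three elementary facts:

- $0<\chi\le\varphi\le\ell$.
- The logarithms of $\chi$, $\varphi$ and $\ell$ are $1$-Lipschitz.
- $\ell(t)+t\varphi(t)=H(\varphi(t))\ge0$, where $H$ is the binary entropy.

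If $S=S'+r_ic_i$ with $S'$ independent of $r_i$, the second fact gives
$$
\mathbf E[(r_i-p)\varphi(S)]=pq\,\mathbf E[\varphi(S'+c_i)-\varphi(S')]=-pq\,c_i\gamma\,\mathbf E\chi(S)
\quad\text{for some }\gamma\in[e^{-|c_i|},e^{|c_i|}].\tag{2}
$$

We begin with one example. Let $[t]$ denote the point of $[0,1]$ nearest to $t$, and let $I(t)=\int_0^t[v]\,dv$.

**Lemma 8.** *Let $N=\sum_i(r_i-p)c_i$, where $|c_i|\le1$, $\ \sum|c_i|^3=o(\sum c_i^2)$, and $s^2:=pq\sum c_i^2\to\infty$. Put $h(x)=\mathbf E\varphi(x+N)$ and $g(x)=\mathbf E[(x+N)\varphi(x+N)]$. Uniformly in $x\in\mathbf R$, in $p$, and in the signs of the $c_i$:*

*(a) $\ln h(x)=-s^2I(x/s^2)+o(s^2)$.*

*(b) $-h'(x)/h(x)=[x/s^2]+o(1)$.*

*(c) For each $\epsilon\in(0,1/4)$ there is $c_\epsilon>0$ such that, eventually, $g(x)\le-c_\epsilon h(x)$ for $x\le(\frac12-\epsilon)s^2$, and $g(x)\ge c_\epsilon h(x)$ for $x\ge(\frac12+\epsilon)s^2$.*

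**Proof:** Let $K(\beta)=\ln\mathbf Ee^{-\beta N}$. Then $K(0)=K'(0)=0$, and for $|\beta|\le2$,
$$
K''(\beta)=\sum_i\frac{pq\,c_i^2e^{-\beta c_i}}{(q+pe^{-\beta c_i})^2}=(1+o(1))s^2 .
$$
From now on let $\beta=[x/s^2]$, so that $s^2I(x/s^2)=\beta x-\beta^2s^2/2$.

(a) Let $\tilde{\mathbf E}$ denote expectation under the density $e^{-\beta N-K(\beta)}$. Then
$$
h(x)=e^{K(\beta)-\beta x}\,\tilde{\mathbf E}\big[e^{\beta(x+N)}\varphi(x+N)\big].
$$
We have $\frac12e^{\omega(t)}\le e^{\beta t}\varphi(t)\le1$, where $\omega(t)=\beta t-\max(t,0)$. The function $\omega$ is $1$-Lipschitz, and $\omega(x-\beta s^2)=0$ in each of the cases $x<0$, $0\le x\le s^2$ and $x>s^2$. Under the tilted law, $N$ has mean $-\beta s^2+o(s^2)$ and variance $O(s^2)$. By Jensen's inequality, the last expectation is at least $\frac12\exp(-\tilde{\mathbf E}|N+\beta s^2|)=e^{-o(s^2)}$.

(b) Let $\mathbf E_\varphi$ denote expectation under the density $\varphi(x+N)/h(x)$. For $|\delta|\le1$, Jensen's inequality, the bound $\varphi(t)\le e^{-\beta t}$ and part (a) give
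$$
-\delta\,\mathbf E_\varphi N\le\ln\mathbf E_\varphi e^{-\delta N}\le K(\beta+\delta)-\beta x-\ln h(x)=\big(\beta\delta+\delta^2/2+o(1)\big)s^2 .
$$
Taking small $\delta$ of both signs shows that $\mathbf E_\varphi N=-(\beta+o(1))s^2$. Multiplying (2) by $c_i$ and summing shows that $\mathbf E_\varphi N=(1+o(1))s^2h'(x)/h(x)$.

(c) The substitution $V=e^v$ gives
$$
\int_0^\infty\frac{\varphi(t-v)-e^v\varphi(t+v)}{e^v-1}\,dv=\int_1^\infty\frac{(e^t-1)\,dV}{(V+e^t)(1+e^tV)}=t\varphi(t).
$$
Hence $g(x)=\int_0^\infty\frac{h(x-v)-e^vh(x+v)}{e^v-1}\,dv$. Put $\sigma=\frac12-\frac\epsilon4$. If $x\le(\frac12-\epsilon)s^2$, then $-h'/h\le\sigma$ on $(-\infty,x+\epsilon s^2/2]$ by (b). Therefore
$$
\frac{g(x)}{h(x)}\le\int_0^\infty\frac{e^{\sigma v}-e^{(1-\sigma)v}\,\mathbf 1\{v\le\epsilon s^2/2\}}{e^v-1}\,dv,
$$
which tends to a negative constant. If $x\ge(\frac12+\epsilon)s^2$, then $-h'/h\ge1-\sigma$ on $[x-\epsilon s^2/2,\infty)$, and $g(x)/h(x)$ is at least the negative of the same integral. ∎

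For $A>0$, call the minimizer of $J$ subject to $\|u\|_\infty\le A$ the *$A$-minimizer*. At a point $(u,w)$ we use the following notation.

| symbol | meaning |
|---|---|
| $\rho$, $s^2$ | the norm of $w$, and the noise variance $pq\rho^2$ |
| $\mu_j$ | $p\,w\cdot z_j$, the mean margin due to irrelevant features |
| $h_j$, $g_j$ | the functions of Lemma 8 for $c_i=w_iz_{ji}$ |
| $\alpha_j$, $\bar\alpha$ | $\mathbf E\varphi(S_j)$, and its average over $j$ |
| $\kappa$ | $\sum_j\mathbf E\chi(S_j)$ |
| $\theta$ | the positive solution of $s^2I(\theta)=\ln(1/\bar\alpha)$ |

**Lemma 9.** *Fix $q_0>0$. Let $q=q(n)\in[q_0,1)$ satisfy $pD^2\to\infty$, and let $Z$ satisfy (R1)–(R3). Uniformly in $A$ and the $\zeta_j$, the $A$-minimizer satisfies:*

*(i) $\frac12-o(1)\le\theta\le1+o(1)$, $\ \rho=(1+o(1))D/(q\theta)$, and $\|w\|_\infty=o(1)$.*

*(ii) $\sum_j(\alpha_j-\bar\alpha)^2=o(m\bar\alpha^2)$.*

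*(iii) $\kappa\ge m\bar\alpha/3$ and $J=O(s^2m\bar\alpha)$.*

*(iv) For each $\epsilon\in(0,1/4)$ there is $c>0$ such that $\mu_j\le(\theta-\epsilon)s^2$ implies $\alpha_j\ge e^{cs^2}\bar\alpha$.*

**Proof:** We minimize under the additional constraints $\rho\le3D/q$ and $\|w\|_\infty\le1$, and prove the claims for that minimizer. We will find that the additional constraints are slack, so by convexity it is the $A$-minimizer.

*Step 1: the irrelevant weights are spread out.* By (2),
$$
-\frac{\partial J}{\partial w_i}=p\big[(Z^\top\alpha)_i-q\kappa\gamma_iw_i\big],\qquad e^{-|w_i|}\le\gamma_i\le e^{|w_i|}.\tag{3}
$$
The optimality conditions read $(Z^\top\alpha)_i=(q\kappa\gamma_i+\nu_0+\nu_i)w_i$ with nonnegative multipliers. Here $\nu_0=0$ unless $\rho=3D/q$, and $\nu_i=0$ unless $|w_i|=1$. Put $a=\alpha/(q\kappa+\nu_0)$ and $b=Z^\top a$. Then
$$
\min(|b_i|,1)/e\le|w_i|\le e|b_i|,\qquad\text{and}\qquad w_i=(1+O(|b_i|))\,b_i\ \text{ if }|b_i|<1/e.\tag{4}
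$$
Applying (R2) to $\min\{1,1/(M\|a\|)\}\,a$ gives
$$
(1-\varepsilon_n)\,n\min(\|a\|^2,M^{-2})\le\sum_i\min(b_i^2,1)\le e^2\rho^2=O(n/m).
$$
Since $M^2\le\sqrt m$, it follows that $\|a\|^2=O(1/m)$ and $M\|a\|\to0$.

Subtracting (R2) from (R1) shows that the coordinates with $|b_i|>2M\|a\|$ contribute at most $3\varepsilon_nn\|a\|^2$ to $\|b\|^2$. Together with (4), this yields
$$
\rho^2=(1+o(1))\,n\|a\|^2,\qquad\sum_i|w_i|^3=o(\rho^2).\tag{5}
$$
If $\nu_0>0$ then $\rho=3D/q$. Otherwise $\sqrt m\|a\|\ge\|a\|_1\ge1/q$, because $\kappa\le m\bar\alpha$. In both cases $\rho=\Theta(D)$ and $s^2=\Theta(pD^2)\to\infty$. So Lemma 8 applies to every example.

*Step 2: the scale of the weights.* Let $X=\mu_j+u\cdot(r'\odot\zeta_j)$, and let $\langle\cdot\rangle$ denote the average over a uniform $j$ and the mask $r'$. Then $\bar\alpha=\langle h_j(X)\rangle$ and $\kappa/m=\langle-h_j'(X)\rangle$. Shrinking $(u,w)$ preserves the constraints, so
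$$
G:=\langle g_j(X)\rangle=-\frac1m\frac{d}{dt}J(tu,tw)\Big|_{t=1}\ge0.\tag{6}
$$
By (R1),
$$
\sum_j\mu_j^2\le(1+\varepsilon_n)\,p^2n\rho^2=O(ms^4).\tag{7}
$$
So half of the examples have $\mu_j=O(s^2)$. Since $\alpha_j\ge q^dh_j(\mu_j)$, Lemma 8(a) gives $\bar\alpha\ge e^{-O(s^2)}$ and $\theta=O(1)$.

Fix $\epsilon\in(0,1/4)$. A pair $(j,r')$ with $X>(\theta+\epsilon)s^2$ has $h_j(X)\le e^{-cs^2}\bar\alpha$. Also $g_j\le h_j\ln(1/h_j)$, by $t\le\ln(1/\varphi(t))$ and concavity. Such pairs therefore contribute at most $o(\bar\alpha)$ to each of $\bar\alpha$, $\kappa/m$ and $G$.

If $\theta\le\frac12-2\epsilon$, then Lemma 8(c) applied to the remaining pairs gives $G<0$, contradicting (6). Lemma 8(b) applied to the remaining pairs bounds $\kappa$. Since $\epsilon$ is arbitrary,
$$
\theta\ge\tfrac12-o(1),\qquad\kappa\le(\theta+o(1))\,m\bar\alpha .
$$
Claim (iv) now follows from $\alpha_j\ge q^dh_j(\mu_j)$ and Lemma 8(a). By (iv) and Markov's inequality, all but $o(m)$ examples have $\mu_j>(\theta-\epsilon)s^2$. Substituting into (7) gives
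$$
\rho\le(1+o(1))\,D/(q\theta)<3D/q,
$$
so $\nu_0=0$.

*Step 3: the examples count equally.* Now $\|a\|_1=m\bar\alpha/(q\kappa)$. By (5) and Step 2,
$$
\frac{1-o(1)}{(q\theta)^2}\le\|a\|_1^2\le m\|a\|^2=(1+o(1))\frac{\rho^2}{D^2}\le\frac{1+o(1)}{(q\theta)^2}.
$$
All these quantities are thus asymptotically equal. This gives (ii), the formula for $\rho$, and $\kappa=(\theta+o(1))m\bar\alpha$. The last equation implies $\theta\le1+o(1)$ and $\kappa\ge m\bar\alpha/3$.

Let $\bar a$ be the average of the $a_j$. By (ii) and (R3),
$$
\|b\|_\infty\le\bar a\,\|Z^\top\mathbf 1\|_\infty+\|a-\bar a\mathbf 1\|_1=o(1).
$$
Hence $\|w\|_\infty=o(1)$ by (4), and the remaining additional constraints are slack.

Finally, (6) and the concavity of $H$ give $J/m\le J/m+G\le H(\bar\alpha)\le\bar\alpha\ln(e/\bar\alpha)=O(s^2\bar\alpha)$. ∎

## Appendix B. Leaving out one example

Lemma 9(ii) says little about any particular example, such as the flipped one. The next lemmas fill this gap. In this appendix $q$ is fixed, so $s^2=\Theta(D^2)$. The $\zeta_j$ and $A$ do not depend on $Z$, and all quantities are evaluated at the $A$-minimizer.

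**Lemma 10.** *If $A\max_l\|\zeta_l\|_1\le D^2$ and $m\ge\sqrt n$, then, uniformly in $j$,*
$$
\mathbf E\big[\mathbf 1\{Z\text{ regular}\}\,(mf_j/J)^2\big]=O(D^4).
$$

**Proof:** Condition on the other rows, which we may assume satisfy (R1)–(R3). Let $(u',w')$ be the $A$-minimizer of $J'=J-f_j$, and let $V$ be its value. Lemma 9, applied to these $m-1$ rows, gives $\|w'\|=O(D)$ and $V\ge me^{-O(D^2)}$.

Put $\Delta=Bz_j/m$ for a large constant $B$. Since $V+f_j(u,w)\le J(u,w)\le J(u',w'+\Delta)$,
$$
f_j(u,w)\le f_j(u',w'+\Delta)+\big[J'(u',w'+\Delta)-V\big].
$$
We bound both terms in mean square over $z_j$. Using $\ell(t)\le e^{-t}$, the mean square of the first is at most
$$
e^{2D^2+2\|w'\|^2}(q+pe^{-2B/m})^n\le e^{O(D^2)-pBD^2}\le(V/m)^2
$$
when $B$ is large enough.

In the second term, each score $S_l$ moves by $Y=\Delta\cdot(r\odot z_l)$, and
$$
0\le\ell(S_l+Y)-\ell(S_l)-\ell'(S_l)Y\le\ell(S_l)\,Y^2e^{|Y|}.
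$$
The linear terms sum to zero because $\nabla_wJ'(u',w')=0$. For fixed $l$ and $r$, the variable $Y$ is a weighted sum of independent signs with variance at most $B^2n/m^2\le B^2$. So $Y^2e^{|Y|}$ has root mean square $O(n/m^2)=O(D^2/m)$. By Minkowski's inequality, the second term has root mean square $O(VD^2/m)$. Since $J\ge V$, the lemma follows. ∎

**Lemma 11.** *Suppose $A\max_l\|\zeta_l\|_1\le D^2$. For each $\epsilon\in(0,1/4)$, the probability that both $\|u\|_\infty<A$ and $|\theta-\frac12|>2\epsilon$ tends to $0$.*

**Proof:** Let $Z$ be regular and $\|u\|_\infty<A$. Then $G=0$ in (6). By Lemma 9(i), we need only rule out $\theta>\frac12+2\epsilon$.

Let $\mathcal E$ be the set of $j$ for which $X\le(\theta-\epsilon)s^2$ for some mask $r'$. Each mask has probability at least $\min(p,q)^d$, so these $j$ have $\alpha_j\ge e^{cD^2}\bar\alpha$. Hence $|\mathcal E|\le me^{-cD^2}$.

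If $m<\sqrt n$, then $D^2>m$ and $\mathcal E$ is empty. Otherwise Lemma 10 gives $\sum_j(mf_j/J)^2\le mD^6$ w.h.p. Then Cauchy–Schwarz and Lemma 9(iii) give
$$
\sum_{j\in\mathcal E}f_j\le JD^3e^{-cD^2/2}=o(m\bar\alpha).
$$
Suppose $\theta>\frac12+2\epsilon$. Use Lemma 8(c) outside $\mathcal E$, and $t\varphi(t)\ge-\ell(t)$ inside it. Since $\alpha_j\le f_j$,
$$
mG\ge c_\epsilon\sum_{j\notin\mathcal E}\alpha_j-\sum_{j\in\mathcal E}f_j=(c_\epsilon-o(1))\,m\bar\alpha>0,
$$
a contradiction. ∎

**Lemma 12.** *Let $d=1$. For each $j$,*
$$
\Pr\big(Z\text{ regular},\ u=A,\ \alpha_j\le\bar\alpha/D^6\big)\le e^{-cD^2}.
$$

**Proof:** Work on the stated event. We first show that, for every example $l$ and every $\Delta\in\mathbf R^n$,
$$
\mathbf E\big[\chi(S_l)Y^2\big]\ge c\,\mathbf E\chi(S_l)\,\|\Delta\|^2/D^2,\qquad\text{where }Y=\Delta\cdot(r\odot z_l).\tag{8}
$$
Since $\|w\|_\infty\le1$, the coordinates can be split greedily into at most $\rho^2+1$ blocks, each with $\sum w_i^2\le2$. Some block $Q$ has $\|\Delta_Q\|^2\ge\|\Delta\|^2/(\rho^2+1)$.

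Condition on all mask components outside $Q$, and write $S_l=x+N$ with $N=\sum_{i\in Q}(r_i-p)w_iz_{li}$. Hoeffding's lemma gives $\mathbf Ee^{|N|}\le2e^{1/4}<3$. Hence $\mathbf E\chi(S_l)\le3\chi(x)$, and by Cauchy–Schwarz,
$$
\mathbf E[\chi(S_l)Y^2]\ge\chi(x)\,\mathbf E[e^{-|N|}Y^2]\ge\chi(x)\,(\mathbf E|Y|)^2/3 .
$$
The variable $Y-\mathbf EY$ has second moment $pq\|\Delta_Q\|^2$ and fourth moment at most $3\|\Delta_Q\|^4$. By Hölder's inequality, $\mathbf E|Y|\ge\frac12\mathbf E|Y-\mathbf EY|\ge c\|\Delta_Q\|$. Averaging over the conditioning proves (8).

Now let $\Psi(v)=(J-f_j)(A,v)$. This strictly convex function does not depend on $z_j$. Since $\nabla_wJ=0$, we have $\|\nabla\Psi(w)\|_\infty\le\alpha_j$.

Take any $\Delta$ with $\|\Delta\|_1=1$, so that $\|\Delta\|^2\ge1/n$. Between $w$ and $w+\Delta$ every score moves by at most $1$, so each $\chi(S_l)$ changes by a factor of at most $e$. By (8) and Lemma 9(iii),
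$$
\Psi(w+\Delta)-\Psi(w)\ge-\alpha_j+\frac{c\,(\kappa-\alpha_j)}{nD^2}\ge-\frac{\bar\alpha}{D^6}+\frac{c\,\bar\alpha}{D^4}>0.
$$
So $\Psi$ has a minimizer $w'$, and $\|w'-w\|_1<1$.

Since $\alpha_j\le\bar\alpha$, Lemma 9(iv) gives $\mu_j\ge s^2/3$. Thus $w'\cdot z_j\ge q\rho^2/3-1\ge cD\|w'\|>0$. But $w'$ is determined by the other rows, so Hoeffding's inequality bounds the probability of this by $e^{-cD^2}$. ∎

## Appendix C. Proof of Theorem 3

> **Theorem 3.** For fixed $q$ and $1\le k\le m/2$, the difference $\mathrm{er}(u^*,w^*)-\Phi(-q\ln(m/k)/D)$ tends to $0$ in probability.

Let $L=\ln(m/k)$. By passing to subsequences, we may assume that $L/D\to\tau\in[0,\infty]$. We may also assume that $Z$ is regular, so that $(u^*,w^*)$ exists. We have $\alpha_j=qh_j(\mu_j)+ph_j(\mu_j+\zeta_ju)$ and
$$
\frac1p\frac{\partial J}{\partial u}=\sum_{j\in F}h_j(\mu_j-u)-\sum_{j\notin F}h_j(\mu_j+u).\tag{9}
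$$

**Lemma 13.** *For each $\epsilon>0$, w.h.p. $-\epsilon D<u^*<(2\tau+\epsilon)D$.*

**Proof:** For the upper bound we may assume $\tau<\infty$. Put $A=(2\tau+\epsilon)D$ and suppose $u^*\ge A$. By convexity, the $A$-minimizer has $u=A$, and (9) is at most $0$ there.

By Lemma 12 and Markov's inequality, outside an event of probability $o(1)$, at least half of the $j\in F$ have $\alpha_j\ge\bar\alpha/D^6$. Since $h_j(\mu_j-A)\ge\alpha_j$, the first sum in (9) is at least $k\bar\alpha/(2D^6)$.

For the second sum, fix a small $\delta>0$. If $\mu_j\ge(\frac12-\delta)s^2$, Lemma 8(b) gives $h_j(\mu_j+A)\le e^{-(1/2-2\delta)A}\alpha_j/q$. Every other $j$ has $\alpha_j\ge e^{cD^2}\bar\alpha$ by Lemma 9(iv). By Lemma 9(ii), those $\alpha_j$ sum to at most $2m\bar\alpha e^{-cD^2}$, and for them we use $h_j(\mu_j+A)\le\alpha_j$. Dividing by $m\bar\alpha$,
$$
\frac{e^{-L}}{2D^6}\le\frac{e^{-(1/2-2\delta)A}}q+2e^{-cD^2}.
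$$
Taking logarithms and dividing by $D$ gives, in the limit, $\tau\ge(\frac12-2\delta)(2\tau+\epsilon)$. This is false for small $\delta$.

The argument did not use $k\le m/2$. Negating the relevant feature replaces $u^*$ by $-u^*$ and $k$ by $m-k\ge m/2$, for which $\tau=0$. This gives the lower bound. ∎

**Lemma 14.** *For each constant $\Lambda$ with $0<\Lambda<2\tau$, w.h.p. $|u^*|\ge\Lambda D$.*

**Proof:** Since $\tau>0$, we have $D=O(\ln n)$, so $m\ge\sqrt n$. Put $A=\Lambda D$ and suppose $|u^*|<A$. Then $(u^*,w^*)$ is the $A$-minimizer, and (9) vanishes. By Lemmas 10 and 11, outside an event of probability $o(1)$, we have $\theta=\frac12+o(1)$ and $\sum_{j\in F}f_j\le D^3kJ/m$.

For $j\in F$ we have $p\,h_j(\mu_j-u)\le\alpha_j\le f_j$. By Lemma 9(iii), the first sum in (9) is therefore $O(D^5k\bar\alpha)$.

By Lemma 9(ii), at least $m/3$ examples outside $F$ have $\alpha_j\ge\bar\alpha/2$. For these, $h_j(\mu_j)\ge e^{-A}\bar\alpha/2$, because $\ln h_j$ is $1$-Lipschitz. Since $A=o(s^2)$, Lemma 8(a) gives $\mu_j+A\le(\frac12+o(1))s^2$. If $u\ge0$, then $\alpha_j\le h_j(\mu_j)$, and Lemma 8(b) gives
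$$
h_j(\mu_j+u)\ge e^{-(1/2+o(1))A}\alpha_j .
$$
If $u<0$ this bound holds by monotonicity.

Equating the two sums in (9) yields $e^{-(1/2+o(1))\Lambda D}=O(D^5e^{-L})$, which contradicts $\Lambda<2\tau$. ∎

**Proof (of Theorem 3):** Lemmas 13 and 14 show that $u^*/D\to2\tau$ in probability. Lemma 9, which is deterministic and holds for any $A>|u^*|$, gives $\|w^*\|=\Theta(D)$ and $\|w^*\|_\infty\to0$. If $\tau<\infty$, Lemma 11 with $A=(2\tau+1)D$ sharpens this to $\|w^*\|/D\to2/q$. In all cases $u^*/\|w^*\|\to q\tau$. By (1), the error tends to $\Phi(-q\tau)$. ∎

## Appendix D. Proof of Theorem 6

> **Theorem 6.** For fixed $q$, in probability, $\|w^*\|/D\to2/q$, the error tends to $1/2$, and $u_i^*\to\operatorname{argmin}_v\mathbf E_P\ln(q+pe^{-vy\xi_i/2})$.

W.h.p., $Z$ is regular and the empirical distribution of the $(\xi_j,y_j)$ is within $o(1)$ of $P$. Assume both. For use in Appendix E, we first allow any $q=q(n)\in[q_0,1)$ with $pD^2\to\infty$. Define
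$$
\Gamma_i(v)=-\mathbf E_P\frac{y\xi_i}{p+qe^{vy\xi_i}} .
$$
This function is continuous and strictly increasing. For $v\ge0$,
$$
\Gamma_i(v)\ge\mathbf E_P(-y\xi_i)_+-\mathbf E_P\big[(y\xi_i)_+e^{-vy\xi_i}\big]/q_0,
$$
and a symmetric bound holds for $v\le0$. Since $y\xi_i$ takes both signs, there are $v_0,c>0$, independent of $q$, with $\Gamma_i(v_0)\ge c$ and $\Gamma_i(-v_0)\le-c$ for all $i$.

Consider the $A$-minimizer for $A=3v_0$. The offsets $U=u\cdot(r'\odot\zeta_j)$ are bounded. If $\bar\alpha/2\le\alpha_j\le2\bar\alpha$, then Lemma 8(a) gives $\mu_j=(\theta+o(1))s^2$, and Lemma 8(b) gives
$$
h_j(\mu_j+U)=(1+o(1))\,e^{-\theta U}h_j(\mu_j).
$$
The exponential factors over the relevant features. So for these $j$,
$$
\mathbf E[r_i'\varphi(S_j)]=(1+o(1))\,\frac{p\,\alpha_j}{p+qe^{\theta u_i\zeta_{ji}}}.
$$
By Lemma 9(ii), there are $o(m)$ other examples, and their $\alpha_j$ sum to $o(m\bar\alpha)$. For them the left side is $O(p\alpha_j)$. Using Lemma 9(ii) once more to replace $\alpha_j$ by $\bar\alpha$,
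$$
\frac{\partial J}{\partial u_i}=p\,m\bar\alpha\,\big(\Gamma_i(\theta u_i)+o(1)\big).
$$
Since $\theta A\ge v_0$, this derivative would be positive if $u_i=A$ and negative if $u_i=-A$. Neither is possible at the $A$-minimizer, which is therefore the global minimizer.

Thus $u^*=O(1)$, while $\|w^*\|=\Theta(D)$ and $\|w^*\|_\infty\to0$. By (1), the error tends to $1/2$.

For fixed $q$, Lemma 11 gives $\theta\to\frac12$ in probability. Hence $\|w^*\|/D\to2/q$ and $\Gamma_i(u_i^*/2)\to0$. The derivative of $\mathbf E_P\ln(q+pe^{-vy\xi_i/2})$ is $\frac p2\Gamma_i(v/2)$, which identifies the limit of $u_i^*$. ∎

## Appendix E. Proof of Theorem 7

> **Theorem 7.** W.h.p., the error is at least $1/4$ for all $q\in[q_0,1)$ simultaneously.

Make the two assumptions on the sample from Appendix D. They do not involve $q$, and the rest of the argument is deterministic. So it suffices to treat an arbitrary sequence $q(n)$. When $p\ge D^{-3/2}$, Appendix D shows that the error tends to $1/2$. Assume then that $p<D^{-3/2}$, and write $(u,w)$ for the global minimizer.

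First we show that $\rho\to\infty$. By (3) and (R2),
$$
\kappa\rho e^{\rho}\ge\|Z^\top\alpha\|\ge\sqrt{n/2}\,\|\alpha\|\ge D\kappa/\sqrt2 .
$$

Next we show that $u=o(\rho)$. Let $J_0=J(0,w)$ and $T_j=w\cdot(r\odot z_j)$. Consider the masks $r'$ that keep no relevant feature or only feature $i$. By optimality,
$$
\min(J_0,\ m\ln2)\ge J(u,w)\ge q^dJ_0+pq^{d-1}\sum_j\mathbf E\,\ell(T_j+u_i\zeta_{ji}).
$$
Hence $J_0=O(m)$. Since $1-q^d\le dp$, the last sum is also $O(m)$.

By Jensen's inequality, the $j$th term of that sum is at least $(-u_i\zeta_{ji})_+-|\mu_j|$. Because $y\xi_i$ takes both signs, $\sum_j(-u_i\zeta_{ji})_+\ge cm|u_i|$. By (R1), $\sum_j|\mu_j|\le2mpD\rho$. Therefore $|u_i|=O(1+pD\rho)=o(\rho)$.

Let $U=o(\rho)$ be the maximum of $|u\cdot\xi|$ on the support of $P$, and let $z$ be a uniform sign vector. We claim that $\Pr(|w\cdot z|\le U)\le1/2$ for large $n$. If some $|w_i|>U$, then for each setting of the other signs, at most one value of $z_i$ puts $w\cdot z$ in $[-U,U]$. Otherwise (1) shows that the probability is $o(1)$.

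By symmetry, $\Pr(w\cdot z<-U)\ge1/4$. Every test example whose $z=yx$ lies in this event is misclassified. ∎
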